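# Quantum Neural Operators: When the Implicit Quadratic Frame Is Worth $p^2$ Basis Functions and When It Is Worth $2p$

Claude

*Autonomous unpublished manuscript*

## Abstract

QuanONet represents an operator as the expectation of an input-dependent observable in a pure state of dimension $p$. The density matrix supplies $p^2$ frame functions, but the existing approximation theorem uses only $p-2$ of them. For linear differential equations with Gaussian inputs, we determine as $p\to\infty$ the width of a DeepONet with the same optimal mean-square error. Branch and Trunk maps are arbitrary continuous functions, the spectral radius is unrestricted, and expectation values are exact.

For symmetric uniformly elliptic equations on the $d$-dimensional torus, with arbitrary bounded measurable positive coefficients, the equivalent width is $(1-o(1))p^2$ when the inputs are Matérn fields or have Fourier amplitudes $e^{-\ell|q|^\beta}$ with $\beta<1/2$. Smoother inputs behave differently. For $-\Delta v+v=\varrho u$ and almost every positive smooth $\varrho$ under an explicit Gaussian measure, the width has order $p^2$ at $\beta=1/2$ and order $(p\log^dp)^{1/\beta}$ for $1/2<\beta\le1$. For $\beta>1$, which includes the periodic RBF kernel, it is only $(2+o(1))p$. On the Antiderivative benchmark with RBF inputs, almost every smooth perturbation of the coefficient lowers the width from order $p^2$ to order $p$. For advection with a Matérn source coefficient and Matérn inputs, we obtain an exact exponent strictly between 1 and 2.

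**Keywords:** Neural Operator, Quantum Neural Networks, Differential Equations, Quadratic Frame, Approximation Lower Bounds

## 1 Introduction

A DeepONet of width $N$ produces outputs in a fixed $N$-dimensional space. Its error is therefore at least the tail of the output covariance spectrum (Lu et al., 2021; Lanthaler et al., 2022). Wang, Xia, Zhong and Yan, cited below as WXZY, propose a quantum route around this bound. Their QuanONet prepares a state $\mathbf t(y)\in\mathbb C^p$, and its outputs are combinations of the products $\overline{t_i(y)}t_j(y)$. They argue that this implicit quadratic frame should behave like a linear frame of size $\mathcal O(p^2)$. Their theorem establishes size $p-2$, and their experiments support a larger size.

The difficulty is that the products cannot be chosen independently. They can span a space of dimension $p^2$, but that space has to approximate the solutions of the equation at hand. The question is thus specific to the problem: *for a given equation and input distribution, how many optimally chosen DeepONet basis functions is the quadratic frame worth?*

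We call this number the equivalent width. Our contributions are as follows.

1) **The whole frame can be used.** For the elliptic equation (4) on the torus, with arbitrary measurable coefficients bounded above and below, the equivalent width for Matérn inputs is $(1-o(1))p^2$. The same holds for Fourier amplitudes $e^{-\ell|q|^\beta}$ with $\beta<1/2$ (Theorem 1). The construction uses a multiple of the Pauli Hamiltonian of WXZY. Asymptotically, neither the rank-one constraint nor the fixed spectrum costs anything here.

2) **The frame has a precision barrier.** For $-\Delta v+v=\varrho u$ with almost every positive smooth weight $\varrho$, we determine the equivalent width for every $\beta$ (Theorem 2). It has transitions at $\beta=1/2$ and $\beta=1$. Beyond the second, only the factor 2 between complex and real amplitudes remains. No circuit depth, Hamiltonian or choice of trainable frequencies avoids this bound.

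3) **A constant-coefficient benchmark can be exceptional.** With RBF inputs, the Antiderivative operator has equivalent width of order $p^2$. For almost every smooth variable coefficient the order is $p$ (Theorem 5).

4) **Without ellipticity the loss can occur at polynomial accuracy.** For advection with a Matérn source coefficient and Matérn inputs, the equivalent width almost surely has order $p^\theta$ for an explicit $\theta\in(1,2)$ (Theorem 6).

**Remark.** These results compare latent dimensions, as the claim of WXZY does. Our constructions use unrestricted continuous Branch and Trunk maps and a large spectral radius. We claim no advantage in gates, shots or training time.

## 2 Related Work

### 2.1 Quantum Neural Operators

QuanONet was introduced by Wang et al. (2025). WXZY added the density-matrix formulation and a count of frequency differences based on Schuld et al. (2021) and Jaderberg et al. (2024). That count gives the dimension of the frame, but not its distance from the solutions of an equation. The models of Xiao et al. (2024) and Wu et al. (2026) keep a linear frame, and the error bounds of Wu et al. rest on Fourier truncation. Hu et al. (2023) study the separate restriction imposed by sampling noise.

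### 2.2 Quadratic Approximation and Elusive Functions

Quadratic manifolds in model reduction are quadratic in the variables that encode the input (Barnett and Farhat, 2022; Aghili et al., 2026). QuanONet is quadratic in the variables that encode the query point. Buchfink et al. (2023) place the error of a quadratic manifold between two linear widths and leave the sharpness of the lower bound open. Inequality (3) below is the counterpart of that bound.

Raz (2010) calls a map elusive if no low-degree polynomial map in few variables covers its image; see Narayanan (2026) for recent explicit curves. Our lower bounds prove a quantitative form of this property for solutions of differential equations. Counting sign patterns to bound approximation errors is due to Warren (1968). The new step is to show that one random coefficient perturbs many solutions at many points in sufficiently independent ways.

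### 2.3 Local Approximation for Elliptic Equations

Solutions of homogeneous elliptic equations with rough coefficients have exponentially accurate local approximations (Bebendorf and Hackbusch, 2003; Babuška and Lipton, 2011; Ma, 2023; Hauck et al., 2026). Lemma 9 is a version of this known fact that tracks the ratio of the two domains. Its proof uses a determinant argument in the style of Li (1997). The reduction to blocks in Theorem 1 follows the classical localization strategy for Weyl asymptotics.

## 3 Preliminaries

### 3.1 DeepONet and QuanONet

The domain $D$ is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or $[0,1]$, with normalized Lebesgue measure. Inputs are Gaussian fields $u=\sum_{k\ge1}\sigma_k\xi_ke_k$, where the $e_k$ are fixed functions and the $\xi_k$ are independent standard normal variables. A model $\mathscr Q$ for a linear operator $\mathscr G$ has error $(\mathbb E\|\mathscr Gu-\mathscr Q(u)\|_{L^2}^2)^{1/2}$.

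Let $p=2^n$ and $Z=\sum_{i=1}^n\sigma_z^{(i)}$. A QuanONet is a map

$$
\mathscr Q(u)(y)=\lambda\,\mathbf t(y)^\dagger\mathbf B(u)Z\mathbf B(u)^\dagger\mathbf t(y)+b_0, \tag{1}
$$

where $\lambda,b_0\in\mathbb R$, the unit vector $\mathbf t(y)\in\mathbb C^p$ is continuous in $y$, and $\mathbf B(u)\in\mathrm{SU}(p)$ is continuous in $u$. Allowing all continuous maps is the idealization used in Theorem 3 of WXZY. Let $\mathcal E_p$ be the infimum of the error over (1).

### 3.2 Operator Learning Error and Equivalent Width

Put $v_k=\mathscr Ge_k$, and let $\mathscr T:\ell^2\to L^2(D)$ have columns $\sigma_kv_k$. The least error of a model with outputs in a subspace $\mathcal V$ is given by

$$
\operatorname{err}(\mathcal V)^2=\|(I-P_{\mathcal V})\mathscr T\|_{\rm HS}^2=\sum_k\sigma_k^2\operatorname{dist}(v_k,\mathcal V)^2. \tag{2}
$$

For an operator $T$ with singular values $s_k(T)$, write $\tau_N(T)^2=\sum_{k>N}s_k(T)^2$. Then $\tau_N:=\tau_N(\mathscr T)$ is the optimal error of a DeepONet of width $N$. We count a bias as one basis function.

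For lower bounds we enlarge the quantum model. Given any measurable $\mathbf t:D\to\mathbb C^p$, let $\mathcal V_{\mathbf t}$ consist of the square-integrable functions $\mathbf t^\dagger\mathbf M\mathbf t$ with $\mathbf M$ Hermitian. Put $\mathcal E_p^*=\inf_{\mathbf t}\operatorname{err}(\mathcal V_{\mathbf t})$. This covers every Hamiltonian and every pair of Branch and Trunk circuits on $n$ qubits. Since $\dim\mathcal V_{\mathbf t}\le p^2$,

$$
\tau_{p^2}\le\mathcal E_p^*\le\mathcal E_p. \tag{3}
$$

The **equivalent widths** are

$$
N_p=\min\{N:\tau_N\le\mathcal E_p\},\qquad N_p^*=\min\{N:\tau_N\le\mathcal E_p^*\}.
$$

Thus $N_p\le N_p^*\le p^2$. Limits are taken as $p\to\infty$ with the equation and the input distribution fixed.

### 3.3 Equations and Input Distributions

On $\mathbb T^d$ we study the solution operator $\mathscr G:u\mapsto v$ of

$$
Lv:=-\nabla\cdot(A\nabla v)+Vv=\varrho u. \tag{4}
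$$

The coefficients are *admissible* if they are measurable, $A$ is symmetric, and $V$, $\varrho$ and the eigenvalues of $A$ lie between two positive constants.

On the torus, $(e_k)$ is the real orthonormal trigonometric basis, ordered by the length of its frequency $q_k$. We take $\sigma_k=\sigma(|q_k|)$ from one of two families:

- **Matérn of order $\alpha>d/2$:** $\sigma(x)=(1+x^2)^{-\alpha/2}$.
- **Exponential of order $\beta>0$:** $\sigma(x)=e^{-\ell x^\beta}$, with $\ell>0$.

Order $\beta=2$ gives the periodic RBF kernel. Identifying $\ell^2$ with $L^2$, we have $\mathscr T=\mathscr G\Gamma$, where $\Gamma$ is the Fourier multiplier $\sigma(|q|)$.

*Almost every smooth weight* refers to the Gaussian measure

$$
\varrho=\varrho_0+\epsilon_0\sum_ke^{-|q_k|^{1/5}}\xi_k'e_k, \tag{5}
$$

where $\varrho_0\in C^\infty(\mathbb T^d)$ and $\epsilon_0>0$ are arbitrary and the $\xi_k'$ are independent standard normal variables. This measure has full support in $C^\infty$. The weight is drawn once, and both architectures are then optimized for it.

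## 4 Methodology

### 4.1 Theoretical Results

**Theorem 1 (Capacity in Every Medium).** *Let the coefficients of (4) be admissible.*

*(a) For Matérn inputs, and for exponential inputs with $\beta<1/2$, we have $N_p=(1-o(1))p^2$.*

*(b) For exponential inputs, there is $c>0$ such that for large $p$,*

$$
N_p\ge\begin{cases}cp^2,&\beta=1/2,\\ c\,(p\log^dp)^{1/\beta},&1/2<\beta\le1,\\ (2-o(1))p,&\beta>1.\end{cases}
$$

*(c) If the coefficients are constant, then $N_p\asymp p^2$ for every $\beta>0$.*

Part (a) compares QuanONet with the principal components of the given operator. It needs no smoothness of the medium, so the solutions may be far less regular than the inputs.

Part (c) might suggest that the losses in (b) come from the construction. The next theorem shows that they cannot be avoided, even for smooth coefficients.

**Theorem 2 (Precision Barrier).** *Let $A=I$ and $V=1$, and draw $\varrho$ from (5). Almost surely, for both input families, every $\epsilon\in(0,1]$ and all large $p$,*

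$$
\mathcal E_p^*\ge\sigma_{\lceil(2+\epsilon)p\rceil}\exp\big(-Cp^{1/d}\log p\big). \tag{6}
$$

*Consequently, almost surely on the event $\min\varrho>0$, both $N_p$ and $N_p^*$ are as follows.*

| Inputs | Equivalent width |
|---|---|
| Matérn, or $0<\beta<1/2$ | $(1-o(1))p^2$ |
| $\beta=1/2$ | $\Theta(p^2)$ |
| $1/2<\beta\le1$ | $\Theta\big((p\log^dp)^{1/\beta}\big)$ |
| $\beta>1$ | $(2+o(1))p$ |

The proofs are in Appendices C and D. They rest on the two general statements below, which are proved in Appendix B.

### 4.2 Function Spaces Realized by the Quadratic Frame

WXZY prove their approximation theorem with an arrowhead matrix, whose nonzero entries form a star. We pack many edge-disjoint stars into one matrix and use a different star in each part of the domain.

**Lemma 3 (Packing).** *Fix $\delta\in(0,1)$ and let $p$ be large. Then $\mathcal E_p\le\operatorname{err}(\mathcal V)$ in each of the following cases.*

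*(i) $\mathcal V=\bigoplus_i\mathcal V_i$, where $\mathcal V_i\subset L^2(U_i)$ for a measurable partition $(U_i)$ of $D$, and the dimensions $r_i$ satisfy $r_i\le\delta p$ and $\sum_i(r_i+1)\le(1-\delta)p^2$.*

*(ii) $\dim\mathcal V\le(2-\delta)p$.*

*(iii) $\mathcal V$ is spanned by the real and imaginary parts of the products $\bar f_ag_b$, for two families of at most $p/3$ bounded functions.*

This lemma explains the thresholds. Split the torus into about $p$ cells with about $p$ functions each. Local expansions then have degree about $p^{1/d}$, and for $1/2<\beta\le1$ they reach accuracy $\exp(-cp^{1/d}\log p)$. A linear space of dimension $N$ reaches $\exp(-cN^{\beta/d})$. The powers of $p$ agree at $\beta=1/2$ when $N=p^2$, and at $\beta=1$ when $N=2p$.

### 4.3 The Rank-One Constraint

Whatever the Trunk map, the vector $(\mathbf t(y)^\dagger\mathbf M_k\mathbf t(y))_{k\le N}$ stays in the image of one quadratic map in $2p$ real variables. If $N$ exceeds $2p$ by a fixed factor, such an image cannot follow many independently perturbed points.

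**Proposition 4 (Avoidance).** *Let $v_1,\dots,v_N$ be jointly Gaussian random continuous functions on $D$. Let $D_0+y_1,\dots,D_0+y_K$ be disjoint subsets of $D$ of total measure at least $1/2$. Suppose that*

$$
2p/N+p^2/K\le1-\gamma
$$

*for some $\gamma>0$, and that $(v_k(x+y_i))_{i,k}$ has covariance at least $\eta^2I$ for every $x\in D_0$. Then, outside an event of probability at most $2e^{-NK}$, every measurable $\mathbf t:D\to\mathbb C^p$ satisfies*

$$
\sum_{k\le N}\operatorname{dist}(v_k,\mathcal V_{\mathbf t})^2\ge c_\gamma N\eta^2,
$$

*where $c_\gamma>0$ depends only on $\gamma$.*

The main work in Theorem 2 is to bound $\eta$ from below. We separate the query points by continuing the Green function analytically around its singularity.

## 5 Benchmark Problems

### 5.1 Antiderivative Operator

We first use the nonperiodic data distribution of WXZY and insert a coefficient into their first benchmark.

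**Theorem 5.** *Let $\mathscr Gu(y)=\int_0^y\varrho u$ on $[0,1]$, and let $u$ be centered Gaussian with covariance $e^{-(x-x')^2/(2l^2)}$, $l>0$.*

*(a) If $\varrho=1$, then $N_p\asymp N_p^*\asymp p^2$.*

*(b) If $\varrho$ is the restriction to $[0,1]$ of (5) with $d=1$, then almost surely $N_p\asymp N_p^*\asymp p$.*

In (b) one may take $\varrho_0=1$ and $\epsilon_0$ arbitrarily small.

### 5.2 Advection in a Random Medium

Consider advection on the circle, driven by a source:

$$
\partial_sv+\partial_xv=\varrho(x,s)u(x),\qquad v(x,0)=0,\qquad\mathscr Gu=v(\cdot,2\pi).
$$

**Theorem 6.** *Let the inputs be Matérn of order $\alpha>1/2$ on $\mathbb T$. Let $\varrho$ be one realization of a Matérn field of order $\chi>1$ on $\mathbb T^2$. Almost surely,*

$$
\tau_N\asymp N^{1-\alpha-\chi},\qquad\mathcal E_p\asymp\mathcal E_p^*\asymp p^{3/2-\alpha-2\chi}.
$$

*Hence $N_p\asymp N_p^*\asymp p^\theta$, where*

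$$
\theta=1+\frac{\chi-1/2}{\alpha+\chi-1}\in(1,2).
$$

The same inputs give $(1-o(1))p^2$ for every admissible elliptic equation. Both theorems are proved in Appendix E.

## 6 Conclusion and Outlook

**Full capacity.** In the setting of Theorem 1(a), the quadratic frame is asymptotically as good as $p^2$ freely chosen basis functions. This confirms the proposal of WXZY with the best possible constant.

**Loss of capacity.** For RBF inputs and almost every smooth weight, the equations of Theorems 2 and 5 admit only a constant-factor gain. Tests on constant-coefficient equations can therefore overstate the asymptotic benefit of the frame.

**Open questions.** We have not determined the leading constants for $1/2\le\beta\le1$. Theorem 2 randomizes the weight $\varrho$, and the corresponding statement with only $A$ random is open. Our lower bounds also do not exhibit an explicit hard coefficient.

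## Appendix A. Notation and Standard Facts

Constants $c,C>0$ may change between occurrences. They may depend on the equation and the input distribution, but not on $p$. We write $1_U$ for multiplication by the indicator of $U$, and $aQ$ for the concentric dilation of a cube $Q$.

**(F1) Singular values.** We have $\tau_{N+M}(S+T)\le\tau_N(S)+\tau_M(T)$ and $s_{2k-1}(ST)\le s_k(S)s_k(T)$. The product $s_1\cdots s_m$ is submultiplicative under composition.

**(F2) Sign patterns.** If $m\ge a$, then $m$ real polynomials of degree at most $k$ in $a$ variables have at most $(8ekm/a)^a$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Pollack and Roy, 1993; see Alon, 1995).

**(F3) Growth from a small set.** A sum $T$ of $m$ exponentials with real frequencies satisfies $\sup_I|T|\le(C|I|/|E|)^{m-1}\sup_E|T|$ for every measurable subset $E$ of an interval $I$ (Nazarov, 1993). Take for $E$ the part of a short interval where $|T|^2$ is at most twice its mean, and apply this in each variable. For a trigonometric polynomial of degree at most $j\ge1$ and a cube $Q$ of side $h\le1$, we obtain

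$$
\|T\|_{L^2(\mathbb T^d)}\le(C/h)^{Cj}\|T\|_{L^2(Q)}.
$$

For an algebraic polynomial $P$ of degree at most $j$, let $|P|$ be the Euclidean norm of its coefficients. Expansion in Legendre polynomials gives $|P|\le(C/h)^{Cj}\|P\|_{L^2(Q)}$ for every interval $Q\subset[0,1]$ of length $h$.

**(F4) Propagation of smallness.** Let $\Omega\subset\mathbb C$ be an open rectangle containing a closed segment $I$ and a compact set $I'$. There are $C$ and $\vartheta\in(0,1)$ such that every holomorphic $f$ with $|f|\le M$ on $\Omega$ satisfies

$$
\sup_{I'}|f|\le CM^{1-\vartheta}\|f\|_{L^2(I)}^\vartheta.
$$

Indeed, Cauchy's bound on $f'$ gives $\sup_I|f|\le CM^{1/3}\|f\|_{L^2(I)}^{2/3}$, and the two-constants theorem applies.

## Appendix B. Proofs of Lemma 3 and Proposition 4

### B.1 Proof of Lemma 3

Let $\mathsf G$ be the graph on $\{0,1\}^n\setminus\{0^n,1^n\}$ that joins strings of different Hamming weight. Its minimum degree is at least $p-2-\binom n{\lfloor n/2\rfloor}=(1-o(1))p$.

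**Removing the spectral constraint.** Let $w:D\to\mathbb C^p$ be bounded and measurable, with zero coordinates at $0^n$ and $1^n$. Let $X(u)$ be Hermitian, continuous and linear in $u$, and supported on the edges of $\mathsf G$. We claim that $w^\dagger X(u)w$ is a mean-square limit of models (1).

By approximation in $L^4$ we may assume that $w$ is continuous. After rescaling $w$ and $X$, we may assume that $\|w\|^2\le1/2$. Put

$$
\mathbf t=w+a_+|0^n\rangle+a_-|1^n\rangle,\qquad a_\pm=\sqrt{\tfrac12\big(1-\|w\|^2\mp w^\dagger Zw/n\big)}.
$$

The radicands are nonnegative, $\|\mathbf t\|=1$, and $\mathbf t^\dagger Z\mathbf t=0$.

Write $z_x$ for the diagonal entries of $Z$. Set $Y_{xx'}=X_{xx'}/(z_{x'}-z_x)$ on edges, and zero elsewhere. Then $Y$ is traceless and anti-Hermitian, and $[Y,Z]=X$. With $\mathbf B=e^{Y/\lambda}$,

$$
\|\lambda\mathbf BZ\mathbf B^\dagger-\lambda Z-X\|\le2n\|Y\|^2/\lambda.
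$$

Since $\mathbf t^\dagger X\mathbf t=w^\dagger Xw$ and $\mathbb E\|Y\|^4<\infty$, the claim follows as $\lambda\to\infty$.

**Case (i).** We choose edge-disjoint stars in $\mathsf G$, the $i$-th with $\lceil r_i/2\rceil$ leaves. Together they need at most $(1-\delta)p^2/2$ edges. At every stage at least $(\delta/2-o(1))p^2$ edges remain, so some vertex has remaining degree at least $(\delta-o(1))p$. A greedy choice therefore succeeds.

Let $f_1,\dots,f_{r_i}$ be an orthonormal basis of $\mathcal V_i$, followed by a zero function if $r_i$ is odd. Put $b_j(u)=\langle\mathscr Gu,f_j\rangle$. It suffices to approximate $\sum_jb_jf_j$ on $U_i$, and by truncation we may take the $f_j$ in this sum to be bounded.

On $U_i$, let $w$ equal $1/\epsilon$ at the center of star $i$, equal $\epsilon(f_{2l-1}+\mathrm if_{2l})$ at its $l$-th leaf, and vanish elsewhere. Let the entry of $X$ from the center to that leaf be $(b_{2l-1}-\mathrm ib_{2l})/2$, and complete $X$ by Hermitian symmetry and zeros. These assignments are consistent because the stars share no edge. On $U_i$,

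$$
w^\dagger Xw=\sum_jb_jf_j+O(\epsilon^2\|X\|),
$$

where the remainder comes from pairs of leaves. Let $\epsilon\to0$.

**Case (ii).** Use the same construction with one star.

**Case (iii).** At least $p/3$ vertices of $\mathsf G$ have weight below $n/2$, and as many have weight above $n/2$. Place the $f_a$ on the first set and the $g_b$ on the second. With $X$ supported between the two sets, $w^\dagger Xw=2\operatorname{Re}\sum X_{ab}\bar f_ag_b$. A linear choice of $X(u)$ gives $P_{\mathcal V}\mathscr Gu$. ∎

### B.2 Proof of Proposition 4

**Lemma 7.** *For every $\gamma\in(0,1)$ there is an integer $J$ with the following property. Let $\Psi:\mathbb R^a\to\mathbb R^b$ be polynomial of degree at most 3, with $a\le(1-\gamma)b$. Let $Y$ be Gaussian with covariance at least $\eta^2I$, $\eta>0$. Then*

$$
\mathbb P\big(\operatorname{dist}(Y,\operatorname{im}\Psi)<\eta\sqrt b/J\big)\le e^{-b}.
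$$

**Proof.** In distribution, $Y$ is $\eta$ times a standard Gaussian vector plus an independent vector. After conditioning on the latter and rescaling, we may assume that $Y$ is standard and $\eta=1$.

Divide $\mathbb R$ into $J$ intervals of Gaussian mass $1/J$. Each has length at least $1/J$. Their products are cells of mass $J^{-b}$, indexed by $\{1,\dots,J\}^b$. The cell containing $\Psi(z)$ is determined by the signs of $b(J-1)$ polynomials. By (F2) and $(b/a)^a\le e^b$, the image meets at most $(24e^2)^bJ^a$ cells.

If $\|x-x'\|_2\le\sqrt b/J$, the indices of their cells differ in $\ell^1$ norm by at most $b+J\|x-x'\|_1\le2b$. At most $2^b\binom{3b}b\le16^b$ integer vectors have norm that small. The probability is therefore at most $(384e^2J^{-\gamma})^b$. Take $J\ge(384e^3)^{1/\gamma}$. ∎

Apply the lemma to

$$
\Psi(\mathbf t_1,\dots,\mathbf t_K,\mathbf M_1,\dots,\mathbf M_N)=(\mathbf t_i^\dagger\mathbf M_k\mathbf t_i)_{i,k},
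$$

for which $a=2pK+Np^2$ and $b=NK$. Let $Y(x)=(v_k(x+y_i))_{i,k}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-b}$ we have $\operatorname{dist}(Y(x),\operatorname{im}\Psi)\ge\eta\sqrt b/J$ on at least half of $D_0$. On this event, for all $\mathbf t$ and all $\mathbf M_k$,

$$
\sum_k\|v_k-\mathbf t^\dagger\mathbf M_k\mathbf t\|_{L^2}^2\ge\int_{D_0}\operatorname{dist}(Y(x),\operatorname{im}\Psi)^2\,dx\ge\frac{N\eta^2}{4J^2}.\qquad∎
$$

## Appendix C. Proof of Theorem 1

### C.1 Mathematical Preliminaries

**Lemma 8.** *For Matérn inputs, $s_N(\mathscr T)\asymp N^{-\mu}$, where $\mu=(\alpha+2)/d$. For exponential inputs, $\log(1/\tau_N)\sim\log(1/\sigma_N)\sim c_*N^{\beta/d}$ for some $c_*>0$. In both cases,*

$$
\liminf_{N\to\infty}\tau_{\lfloor xN\rfloor}/\tau_{\lfloor x'N\rfloor}>1\qquad(0<x<x'). \tag{7}
$$

**Proof.** Lattice point counting gives $|q_N|\sim cN^{1/d}$. The min–max principle gives $s_N(\mathscr G)\le CN^{-2/d}$. Hence $s_{2N}(\mathscr T)\le CN^{-2/d}\sigma_N$. Also $\tau_N^2\le C\sum_{k>N}\sigma_k^2$.

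For the lower bound, let $u\in\operatorname{span}(e_1,\dots,e_N)$ and $v=\mathscr Gu$, and let $\mathfrak a$ be the energy form of $L$. Then

$$
c\|u\|^4\le\Big(\int\varrho u^2\Big)^2=\mathfrak a(v,u)^2\le\mathfrak a(v,v)\,\mathfrak a(u,u)\le C\|u\|\|v\|\cdot N^{2/d}\|u\|^2.
$$

Thus $s_N(\mathscr T)\ge cN^{-2/d}\sigma_N$. This proves both asymptotic statements, and each implies (7). ∎

**Lemma 9.** *Let $Q\subset Q^+$ be concentric cubes of sides $h<R\le1$. Let $Sf\in H_0^1(Q^+)$ solve $Lz=\varrho f$ in $Q^+$. There is $m_0$ such that for $m\ge m_0$,*

$$
1_Q\mathscr G=1_QS1_{Q^+}+F+E,\qquad\operatorname{rank}F\le m,\quad\|E\|\le C(h/R)^{cm^{1/d}}.
$$

*Moreover, $s_k(S)\le CR^2k^{-2/d}$. The constants do not depend on the cubes.*

**Proof.** The last bound follows from min–max and scaling.

Let $\mathcal H(U)$ be the space of weak solutions of $Lw=0$ in $L^2(U)\cap H^1_{\rm loc}(U)$. It is closed in $L^2(U)$ by Caccioppoli's inequality. The map $f\mapsto\mathscr Gf-S1_{Q^+}f$ is uniformly bounded into $\mathcal H(Q^+)$. It therefore suffices to bound the $m$-th singular value of the restriction $\mathcal H(Q^+)\to\mathcal H(Q)$.

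Let $U$ be a cube of side $\rho$ and $0<\epsilon\le1$. Caccioppoli's inequality gives

$$
\|\nabla w\|_{L^2(U)}\le C(\epsilon\rho)^{-1}\|w\|_{L^2((1+\epsilon)U)}.
$$

Approximate $w$ by its averages on equal subcubes of $U$. By Poincaré's inequality, the restriction $\mathcal H((1+\epsilon)U)\to\mathcal H(U)$ has $s_k\le C_0\epsilon^{-1}k^{-1/d}$.

Choose $\epsilon=e^2C_0m^{-1/d}$, which is at most 1 for large $m$. Since $m!\ge(m/e)^m$, we get $(s_1\cdots s_m)^{1/m}\le e^{-1}$. At least $\lfloor\epsilon^{-1}\log(R/h)\rfloor$ such restrictions fit between $Q^+$ and $Q$. By (F1), their composition has $s_m\le e(h/R)^{1/\epsilon}$. ∎

**Lemma 10.** *Let $\sigma$ be a Matérn symbol of any order $\alpha>0$, or an exponential symbol with $\beta\le2$. Its convolution kernel on $\mathbb T^d$ is $\sum_{l\in\mathbb Z^d}\kappa(x+2\pi l)$ for a radial $\kappa$. For real $x$ and $0<h\le1$, the function*

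$$
\zeta\mapsto\sum_{l:\,|x+2\pi l|\ge h}\kappa(x+2\pi l+\zeta)
$$

*is holomorphic on $\{\zeta\in\mathbb C^d:|\zeta|<h/4\}$ and bounded there by $Ch^{-d}$.*

**Proof.** By Bernstein's theorem, $\sigma(|q|)=\int e^{-s|q|^2}d\mathsf m(s)$ for a probability measure $\mathsf m$ on $(0,\infty)$. So we may take $\kappa(x)=\int(\pi/s)^{d/2}e^{-x\cdot x/(4s)}d\mathsf m(s)$. If $x$ is real and $|\zeta|\le|x|/4$, then $\operatorname{Re}\,(x+\zeta)\cdot(x+\zeta)\ge|x|^2/2$. It remains to note that

$$
\sum_{|x+2\pi l|\ge h}s^{-d/2}e^{-|x+2\pi l|^2/(8s)}\le Ch^{-d}
$$

for every $s>0$. For $s\ge1$ the sum is bounded. For $s<1$, boundedly many terms contribute $O(h^{-d})$ each, and the rest contribute $O(1)$. ∎

Finally, let $\Gamma_{>W}$ be the part of $\Gamma$ with frequencies $|q|>W$. On $Q^+$, replace each remaining $e_k$ by its Taylor polynomial of degree less than $j$. With $C_1=e\sqrt d$, this gives

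$$
1_{Q^+}\Gamma=F'+E'+1_{Q^+}\Gamma_{>W},\qquad\operatorname{rank}F'\le j^d,\quad\|E'\|_{\rm HS}\le C(C_1WR/j)^j. \tag{8}
$$

For exponential inputs and large $j$, combining (8) with Lemma 9 yields

$$
\tau_{2j^d}(1_Q\mathscr T)\le C\Big[(C_1WR/j)^j+e^{-\ell W^\beta/2}+(h/R)^{cj}\Big]. \tag{9}
$$

### C.2 Parts (b) and (c)

Partition the torus into $\lfloor p^{1/d}\rfloor^d$ cubes of side $h\asymp p^{-1/d}$, and put $j=\lfloor(p/8)^{1/d}\rfloor$. Lemma 3(i) with $\delta=1/2$ bounds $\mathcal E_p$ by $\sqrt p$ times the right side of (9).

If $\beta=1/2$, take $R=2h$ and $W=j/(eC_1R)\asymp p^{2/d}$. Then $\mathcal E_p\le e^{-cp^{1/d}}$.

If $1/2<\beta\le1$, put $\gamma=(2-1/\beta)/(3d)$, $R=p^\gamma h$ and $W=(j\log p)^{1/\beta}$. Then $R\to0$ and $WR/j=p^{-2\gamma+o(1)}$. Hence $\mathcal E_p\le e^{-cp^{1/d}\log p}$.

Lemma 8 converts these two estimates into the first two lines of (b). The third line follows from Lemma 3(ii), because $\tau_N$ is strictly decreasing.

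For (c), put $J=\lfloor(p/3)^{1/d}/2\rfloor$. In Lemma 3(iii) use the families $e^{-\mathrm iq\cdot y}$, $q\in\{0,\dots,J-1\}^d$, and $e^{\mathrm iJq\cdot y}$, $q\in\{-J,\dots,J-1\}^d$. The products contain every frequency of length less than $J^2$. Since $\mathscr G$ is a Fourier multiplier, $\mathcal E_p\le e^{-cp^{2\beta/d}}$. Now apply Lemma 8. ∎

### C.3 Part (a)

Set $\beta=0$ in the Matérn case, and fix $2\beta<a<b<1$. Put

$$
m=\lfloor p^a\rfloor,\qquad r=2\lceil p^b\log p\rceil,\qquad J=\lceil\log^2p\rceil.
$$

Partition the torus into $K\asymp p^{2-b}$ equal cubic cells of side $h$, with a multiple of $J$ cells along each axis. Group them into cubic blocks of $J^d$ cells. Note that $Kr\asymp p^2\log p$.

**Step 1: each cell needs at most $r$ functions.** We claim that, uniformly over cells $Q$,

$$
\tau_r(1_Q\mathscr T)^2=o(\tau_{p^2}^2/K). \tag{10}
$$

Take $Q^+=2Q$. For exponential inputs, apply (9) with $j=\lfloor(r/2)^{1/d}\rfloor$ and $W=j/(2eC_1h)\asymp(p^2\log p)^{1/d}$. Both $j$ and $W^\beta$ grow faster than $p^{2\beta/d}\asymp\log(1/\tau_{p^2})$. This proves (10).

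For Matérn inputs, (8) with $W=j/(2eC_1h)$ gives, for every $j$,

$$
s_{j^d+1}(1_{2Q}\Gamma)\le Ce^{-j}+C(h/j)^\alpha.
$$

Thus $s_k(1_{2Q}\Gamma)\le C(Kk)^{-\alpha/d}$ for $k\ge r/5$. By (F1), $s_k(S1_{2Q}\Gamma)\le C(Kk)^{-\mu}$ for $k\ge r/2$. Lemma 9 with rank $r/2$ now gives

$$
\tau_r(1_Q\mathscr T)^2\le CK^{-1}(Kr)^{1-2\mu}+Ce^{-cr^{1/d}}.
$$

Since $\mu>1/2$ and $\tau_{p^2}^2\asymp(p^2)^{1-2\mu}$, (10) follows.

**Step 2: the far field needs far fewer.** For $y\in2Q$ and $x\notin3Q$, Lemma 10 shows that the kernel of $\Gamma$ is holomorphic in a ball of radius $h/8$ about $y$ and bounded there by $Ch^{-d}$. Taylor expansion on a bounded number of subcubes of $2Q$ gives

$$
\tau_m(1_{2Q}\Gamma1_{(3Q)^c})\le Ch^{-d}e^{-cm^{1/d}}.
$$

Together with Lemma 9 and $a>2\beta$, this yields

$$
\tau_{2m}(1_Q\mathscr T1_{(3Q)^c})^2=o(\tau_{p^2}^2/K). \tag{11}
$$

**Step 3: reduction to blocks.** Let $P_Q$ project onto an $r$-dimensional subspace of $L^2(Q)$ that attains (10). Let $U(Q)$ be the block containing $Q$, and call $Q$ inner if $3Q\subset U(Q)$. At most $2dK/J$ cells are not inner. Define

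$$
\mathscr D=\sum_{Q\text{ inner}}P_Q\mathscr T1_{U(Q)}.
$$

For an inner cell, let $F_Q$ be a best approximation of $P_Q\mathscr T1_{U(Q)^c}$ of rank at most $2m$. For any other cell, let $F_Q=P_Q\mathscr T$. Errors on different cells are orthogonal, so (10) and (11) give

$$
\mathscr T=\mathscr D+\sum_QF_Q+\mathscr R,\qquad\|\mathscr R\|_{\rm HS}=o(\tau_{p^2}).
$$

The total rank $M=\sum_Q\operatorname{rank}F_Q$ is at most $2mK+2dKr/J=o(p^2)$.

Fix a small $\delta>0$ and put $N=\lfloor(1-2\delta)p^2\rfloor$. By (F1), $\tau_{N+M}(\mathscr D)\le\tau_N+\|\mathscr R\|_{\rm HS}$. The operator $\mathscr D$ is block diagonal, so each of its left singular vectors can be chosen with support in one block.

Let $\mathcal V$ be spanned by the ranges of the $F_Q$ and the first $N+M$ of these vectors, omitting any with singular value zero. Then $\mathcal V$ is a direct sum over blocks. Each summand lies in the sum of the ranges of the $P_Q$ in its block, so it has dimension at most $J^dr=o(p)$. The total dimension is at most $N+2M$, and there are $o(p^2)$ blocks. Lemma 3(i) and (7) give, for large $p$,

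$$
\mathcal E_p\le\operatorname{err}(\mathcal V)\le\tau_N+2\|\mathscr R\|_{\rm HS}=(1+o(1))\tau_N<\tau_{\lfloor(1-3\delta)p^2\rfloor}.
$$

Hence $N_p\ge(1-3\delta)p^2$. Since $\delta$ is arbitrary and $N_p\le p^2$, part (a) follows. ∎

## Appendix D. Proof of Theorem 2

### D.1 Independence of Solution Values

**Lemma 11.** *Let $A=I$ and $V=1$, and draw $\varrho$ from (5). Let $N\le3p$, and let $y_1,\dots,y_K$ be any translate of the uniform grid on $\mathbb T^d$ with $K=\lceil p^{3/d}\rceil^d$ points. For large $p$, the covariance of $(v_k(y_i))_{i\le K,\,k\le N}$ is at least $\exp(-Cp^{1/d}\log p)\,I$, uniformly in the translate.*

**Proof.** Let $h\asymp p^{-3/d}$ be the grid spacing. The Green function of $1-\Delta$ is

$$
G(x)=\sum_l\Phi(|x+2\pi l|),\qquad\Phi(\rho)=c_d\rho^{-\nu}\mathsf K_\nu(\rho),\qquad\nu=d/2-1,
$$

where $\mathsf K_\nu$ is the modified Bessel function. It is the kernel of Lemma 10 with $\alpha=2$.

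Take real numbers $c_{ik}$ with $\sum c_{ik}^2=1$, and put $T_i=\sum_kc_{ik}e_k$. Then

$$
\sum_{i,k}c_{ik}v_k(y_i)=\int\varrho F,\qquad F(x)=\sum_iT_i(x)G(x-y_i).
$$

We must bound from below the variance

$$
\eta^2=\epsilon_0^2\sum_{q\in\mathbb Z^d}e^{-2|q|^{1/5}}|\widehat F(q)|^2.
$$

After relabeling and translating, assume that $\|T_1\|_{L^2}^2\ge1/K$ and $y_1=0$.

Each $T_i$ has degree $O(p^{1/d})$, so it is bounded by $p^C$ within complex distance $h$ of the torus. By Lemma 10, for real $x$ with $0<|x|<h/4$,

$$
F(x)=T_1(x)\Phi(|x|)+H(x), \tag{12}
$$

where $H$ is holomorphic and bounded by $p^C$ on the complex ball of radius $h/4$.

**Step 1: small variance makes $F$ small on an annulus.** Let $\mathcal A=\{e^{-4}h\le|x|\le e^{-3}h\}$. Rescale a fixed Gevrey cutoff to obtain $\psi\ge0$ that equals 1 on $\mathcal A$ and is supported in $\{e^{-5}h<|x|<e^{-2}h\}$. Its derivatives of order $k$ are bounded by $C(C/h)^k(k!)^2$.

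By Lemma 10, $F$ is holomorphic and bounded by $p^C$ within distance $ch$ of each point of $\operatorname{supp}\psi$. So the derivatives of $\psi F$ of order $k$ are bounded by $p^C(C/h)^k(k!)^2$. Integrating by parts and optimizing over $k$ gives

$$
|\widehat{\psi F}(q)|\le p^Ce^{-c\sqrt{h|q|}}.
$$

By Young's inequality, $|q|^{1/5}\le\frac c2\sqrt{h|q|}+Ch^{-1/3}$, and $h^{-1/3}\asymp p^{1/d}$. Parseval's identity and Cauchy–Schwarz now give

$$
\int_{\mathcal A}F^2\le\int F\cdot\psi F\le\frac{\eta}{\epsilon_0}\Big(\sum_qe^{2|q|^{1/5}}|\widehat{\psi F}(q)|^2\Big)^{1/2}\le\eta\,e^{Cp^{1/d}}. \tag{13}
$$

**Step 2: analytic continuation removes $H$.** For a real unit vector $\omega$, define

$$
f_\omega(z)=T_1(he^z\omega)\,\Phi(he^z)+H(he^z\omega)
$$

on $\Omega=\{-5<\operatorname{Re}z<-2,\ |\operatorname{Im}z|<4\}$. Here $\Phi$ is continued on the Riemann surface of the logarithm. The expansion of $\mathsf K_\nu$ at zero gives $|\Phi(he^z)|\le Ch^{-d}$. Thus $f_\omega$ is holomorphic and bounded by $p^C$.

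For $z\in I=[-4,-3]$, (12) gives $f_\omega(z)=F(he^z\omega)$. With $\rho=he^z$, we also have

$$
f_{-\omega}(z+\mathrm i\pi)-f_\omega(z)=T_1(\rho\omega)\big[\Phi(\rho e^{\mathrm i\pi})-\Phi(\rho)\big]. \tag{14}
$$

The function $H$, which contains the contributions of all other grid points, has cancelled.

The continuation formula for $\mathsf K_\nu$ (NIST DLMF, Eq. 10.34.2) gives

$$
\Phi(\rho e^{\mathrm i\pi})=(-1)^d\Phi(\rho)-\mathrm i\pi c_de^{-\mathrm i\pi\nu}\rho^{-\nu}\mathsf I_\nu(\rho),
$$

and $\rho^{-\nu}\mathsf I_\nu(\rho)$ has a positive limit as $\rho\to0$. For even $d$, the bracket in (14) therefore has a nonzero limit. For odd $d\ge3$, its modulus tends to infinity. For $d=1$, $\Phi$ is a multiple of $e^{-\rho}$, and the bracket is a nonzero multiple of $\sinh\rho$. In every dimension its modulus is at least $c\rho$ for small $\rho$.

Apply (F4) with $I'=I\cup(I+\mathrm i\pi)$ to both terms on the left of (14). This gives

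$$
\sup_{z\in I}|T_1(he^z\omega)|^2\le p^C\big(\|f_\omega\|_{L^2(I)}^{2\vartheta}+\|f_{-\omega}\|_{L^2(I)}^{2\vartheta}\big).
$$

Average over $\omega$, and use Jensen's inequality and polar coordinates. We obtain

$$
\int_{\mathcal A}T_1^2\le p^C\Big(\int_{\mathcal A}F^2\Big)^\vartheta. \tag{15}
$$

**Step 3: $T_1$ cannot be too small.** The annulus contains a cube of side $ch$. By (F3), (15) and (13),

$$
1/K\le\|T_1\|_{L^2}^2\le e^{Cp^{1/d}\log p}\,\eta^\vartheta.
$$

Since $\vartheta$ is an absolute constant, the lemma follows. ∎

### D.2 Conclusion of the Proof

Fix $\epsilon\in(0,1]$ and let $N=\lceil(2+\epsilon)p\rceil$. Use the grid of Lemma 11, with $D_0$ one grid cell. Then

$$
2p/N+p^2/K\le2/(2+\epsilon)+1/p,
$$

so Proposition 4 applies for large $p$. Its failure probabilities are summable. By Borel–Cantelli, (2) and the monotonicity of $\sigma_k$, inequality (6) holds almost surely for all large $p$.

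The exceptional event does not depend on $\sigma$. Taking a sequence $\epsilon\to0$ and using monotonicity gives all $\epsilon$ at once.

Now suppose that $\min\varrho>0$, so that Lemma 8 applies. For exponential inputs, the inequality $\tau_{N_p^*-1}>\mathcal E_p^*$ and (6) give

$$
(1-o(1))\,c_*(N_p^*)^{\beta/d}\le(1+o(1))\,c_*\big((2+\epsilon)p\big)^{\beta/d}+Cp^{1/d}\log p.
$$

If $\beta\le1$, the last term dominates, and $N_p^*\le C(p\log^dp)^{1/\beta}$. If $\beta>1$, it is negligible, and $\limsup N_p^*/p\le2$. Theorem 1 and $N_p\le N_p^*\le p^2$ supply the remaining bounds in the table. ∎

## Appendix E. Proofs for the Benchmark Problems

### E.1 Proof of Theorem 5

Put $g(x)=e^{-x^2/(2l^2)}$. Expanding $e^{xx'/l^2}$ represents the input with

$$
e_{k+1}(x)=x^kg(x),\qquad\sigma_{k+1}=l^{-k}/\sqrt{k!}\qquad(k\ge0).
$$

In particular, $\tau_N\le e^{-cN\log N}$ for bounded $\varrho$ and large $N$.

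**(a)** We have $\mathbb E|u^{(k)}(x)|^2\le(2k/l^2)^k$. By Taylor's formula, the polynomials of degree at most $k$ have $\operatorname{err}\le(C/k)^{k/2}$. Apply Lemma 3(iii) to $y^a$ and $y^{Jb}$, with $0\le a,b<J=\lfloor p/3\rfloor$. This gives $\mathcal E_p\le e^{-cp^2\log p}$.

For a lower bound on $\tau_N$, let $v'=Pg$ with $\deg P<N$, and put $\phi=x(1-x)P$. By (F3),

$$
C^{-N}|P|^2\le\int_0^1Pg\phi=-\int_0^1v\phi'\le CN^2|P|\,\|v\|.
$$

Hence $s_N(\mathscr T)\ge C^{-N}\min_{k\le N}\sigma_k$, and $\tau_N\ge e^{-CN\log N}$ for large $N$. It follows that $N_p\ge cp^2$.

**(b)** Almost surely $\varrho$ is nonzero on some interval, so $\mathscr T$ has infinite rank. Lemma 3(ii) then gives $N_p\ge(2-o(1))p$.

For the converse, take $N=3p$, $K=p^3$, $h=1/(2K)$ and $D_0=[0,h)$. For $x\in D_0$, put $z_i=x+\frac12+(i-1)h$. A linear combination of the $v_k(z_i)$ with unit coefficient vector equals $\int\varrho F$, where

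$$
F=g\sum_iP_i1_{[0,z_i]},\qquad\deg P_i<N,\qquad\sum_i|P_i|^2=1.
$$

Let $\eta^2$ be its variance.

On $(z_i-h,z_i)$ we have $F=gR_i$, where $R_i=\sum_{i'\ge i}P_{i'}$. Since $P_i=R_i-R_{i+1}$, some $i$ has $|R_i|\ge1/(2\sqrt K)$. The function $gR_i$ is holomorphic and bounded by $p^C$ within distance $h$ of $[0,1]$.

Step 1 of Lemma 11, with a cutoff supported in $(z_i-h,z_i)$, bounds the integral of $F^2$ over the middle third of that interval by $\eta e^{Cp}$. By (F3), this integral is at least $e^{-Cp\log p}$. Thus $\eta\ge e^{-Cp\log p}$.

Proposition 4, Borel–Cantelli and (2) give $\mathcal E_p^*\ge e^{-Cp\log p}$ for large $p$. Comparing with $\tau_N\le e^{-cN\log N}$ yields $N_p^*\le Cp$. ∎

### E.2 Proof of Theorem 6

Integration along characteristics gives

$$
\mathscr Gu(y)=\int_0^{2\pi}\varrho(x,x-y)u(x)\,dx.
$$

The kernel is the composition of $\varrho$ with an automorphism of $\mathbb T^2$. Its covariance operator is therefore a Fourier multiplier comparable to $(1+|q_x|+|q_y|)^{-2\chi}$. So the entries $G_{lk}=\langle e_l,v_k\rangle$ are centered and jointly Gaussian. As a quadratic form, their covariance is comparable to the diagonal matrix with entries $(k+l)^{-2\chi}$.

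**Upper bounds.** Consider the rectangle $2^i\le k<2^{i+1}$, $2^j\le l<2^{j+1}$. A chi-square tail bound gives $\sum G_{lk}^2\le C2^{i+j}2^{-2\chi j}$ on it, except with probability $\exp(-2^{i+j})$. Almost surely this holds on every rectangle, with a random constant $C$. Summing,

$$
\sum_{k>k_0,\ l>l_0}\sigma_k^2G_{lk}^2\le Ck_0^{1-2\alpha}l_0^{1-2\chi}.
$$

This bounds $\operatorname{err}(\mathcal V)^2$ whenever $\mathcal V$ contains $v_1,\dots,v_{k_0}$ and $e_1,\dots,e_{l_0}$. Taking $k_0=l_0=\lfloor N/2\rfloor$ gives $\tau_N\le CN^{1-\alpha-\chi}$.

For QuanONet, let $J=\lfloor p/6\rfloor$. In Lemma 3(iii), take $e^{-\mathrm iay}$, $0\le a<J$, as the first family. As the second, take $e^{\mathrm iJby}$, $0\le b<J$, together with $v_1,\dots,v_J$. We may then use $k_0=J$ and $l_0=J^2$, which gives $\mathcal E_p\le Cp^{3/2-\alpha-2\chi}$.

**Lower bound for DeepONet.** The block $(G_{lk})_{l,k\le4N}$ has $16N^2$ entries and covariance at least $cN^{-2\chi}I$. Matrices of this size and rank at most $N$ form the image of a quadratic map in $8N^2$ variables. By Lemma 7 and Borel–Cantelli, the block eventually has distance at least $cN^{1-\chi}$ from them. Hence

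$$
\tau_N\ge c\,\sigma_{4N}N^{1-\chi}\ge cN^{1-\alpha-\chi}.
$$

**Lower bound for QuanONet.** Take $N=4p$ and $K=4p^2+1$ equally spaced points $y_i$. For every shift $x$, the matrix $K^{-1/2}(e_l(x+y_i))_{l,i\le K}$ is orthogonal. So for every unit vector $(c_{ik})$,

$$
\operatorname{Var}\sum_{i,k}c_{ik}v_k(x+y_i)\ge cK^{-2\chi}\sum_{k\le N}\sum_{l\le K}\Big(\sum_ic_{ik}e_l(x+y_i)\Big)^2=cK^{1-2\chi}.
$$

Proposition 4 applies with $\gamma=1/4$. Together with (2) and Borel–Cantelli, it gives

$$
(\mathcal E_p^*)^2\ge c\,\sigma_{4p}^2\,p\,K^{1-2\chi}\ge c\,p^{3-2\alpha-4\chi}.
$$

The upper and lower bounds match, and the ratio of the two error exponents is $\theta$. ∎

## References

J. Aghili, H. Ballout, Y. Maday, and C. Prud'homme. Nonlinear compressive reduced basis approximation: when Taylor meets Kolmogorov. arXiv:2601.13712, 2026.

N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier, 1995.

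I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Modeling & Simulation*, 9:373–406, 2011.

J. Barnett and C. Farhat. Quadratic approximation manifold for mitigating the Kolmogorov barrier in nonlinear projection-based model order reduction. *Journal of Computational Physics*, 464:111348, 2022.

M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, 95:1–28, 2003.

P. Buchfink, S. Glas, and B. Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. arXiv:2312.00724, 2023.

M. Hauck, C. Ma, and D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

F. Hu et al. Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks. arXiv:2307.16083, 2023.

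B. Jaderberg, A. A. Gentile, Y. Achari Berrada, E. Shishenina, and V. E. Elfving. Let quantum neural networks choose their own frequencies. *Physical Review A*, 109:042421, 2024.

S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications*, 6:tnac001, 2022.

P. Li. Harmonic sections of polynomial growth. *Mathematical Research Letters*, 4:35–44, 1997.

L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 3:218–229, 2021.

C. Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. arXiv:2311.08761, 2023.

A. K. Narayanan. Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848, 2026.

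F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

*NIST Digital Library of Mathematical Functions*, Chapter 10.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577, 1993.

R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 6:135–177, 2010.

M. Schuld, R. Sweke, and J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Physical Review A*, 103:032430, 2021.

R. Wang, Z. Xia, G. Yan, and J. Yan. QuanONet: quantum neural operator with application to differential equation. In *International Conference on Machine Learning*, 2025.

R. Wang, Z. Xia, X. Zhong, and J. Yan (WXZY). Quantum neural operators: implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript.

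H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

J. Wu, M. Barati, and P. Givi. Operator learning with variational quantum circuits. arXiv:2609.14131, 2026.

P. Xiao, M. Zheng, A. Jiao, X. Yang, and L. Lu. Quantum DeepONet: neural operators accelerated by quantum computing. arXiv:2409.15683, 2024.
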